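# The Masking Dimension of Bounded-Time Temporal Requirements of Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines for which signal temporal logic requirements active learning speeds up robustness-guided falsification in the worst case. We attach to each formula an integer $\kappa$, its *masking dimension*, which is read from its clauses. Suppose that the predicates vary independently and the initial state has $d$ coordinates, and let $k=\min(\kappa,d)$. We prove that falsification and threshold mining to accuracy $\epsilon$ take $\tilde\Theta(\epsilon^{-k})$ simulations for linear systems, and $\tilde\Theta(\epsilon^{-k-(d-k)/s})$ for systems of smoothness $1<s\le2$. We also obtain matching bounds under noise and for cumulative regret. Passive testing obeys the same law with $\kappa$ replaced by the largest clause size minus one. We finally evaluate the exponents in two case studies. Active learning gains at most a constant factor on long "always" requirements. On the acceleration requirement of the automatic transmission benchmark, it reduces the cost for linear systems from $\epsilon^{-d}$ to a polylogarithm.

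## 1 Introduction

In this paper, we study how the form of a signal temporal logic (STL) requirement governs the number of simulations needed to falsify it. Falsification searches for an initial state of least robustness degree. It is the expensive step of requirement mining, which tunes a template until the system satisfies it with a small margin [2].

Chen, Sabato and Kong [1] carry out this step with an active learner that receives one robustness value per simulation. They report similar savings on three templates of quite different logical form. Their regret analysis models the objective as a Gaussian process, so the template does not enter the bound. This suggests a question: *for which templates does active learning help, and by how much?*

It is well known in practice that one subformula can mask another in the robustness degree [3]. Ghosh et al. [4] avoid the effect by modeling each predicate separately, and Ramezani et al. [5] find that corner points and random points already form a strong baseline. For a learner that sees only the robustness, the best general guarantees we know are those for Lipschitz functions, namely $O(\epsilon^{-d})$ evaluations and regret $\tilde O(T^{(d+1)/(d+2)})$ [6]. Better rates are known for one smooth predicate [7, 8], and for a disjunction of affine predicates, whose robustness is convex [9]. Lower bounds based on an optimum hidden in a plateau are known for neural network bandits [10]. We know of no earlier result that gives the rate as a function of the formula.

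A small example shows what has to be measured. The disjunction $\max(x-z,\,z-x)-\epsilon$ is violated only near an unknown point $z$, but its slopes lead to $z$. After conjunction with a predicate of robustness $0$, the slopes disappear and the search takes about $1/\epsilon$ simulations. The masking dimension counts the directions in which a formula permits this at once.

**Contributions.** The *main* contribution is the exact exponent of active falsification, threshold mining and regret for every min–max formula of unknown linear or $s$-smooth predicates (Theorem 1). The upper bound rests on a geometric fact: a violation that is thin in more than $\kappa$ directions must be visible from far away. The algorithm combines this fact with reweighting in the manner of Clarkson [11], and with simplicial subdivisions as used in Meiser's point location [12]. *Second*, we find the exponent of passive testing, which answers the question above (Theorem 2). *Third*, we show that for many formulas smoothness beyond two derivatives gives no further gain (Theorem 3).

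**Organization.** Section 2 gives background. Section 3 states the problems and introduces the masking dimension. Section 4 presents the algorithm and proves the theorems. Section 5 contains the case studies, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Signal Temporal Logic

Formulas are built from predicates by $\neg,\wedge,\vee$ and the bounded operators $F$ (eventually) and $G$ (always). As in [1], system outputs are discrete-time signals. We push all negations into the predicates, and call a predicate together with a time step an *atom*. Let the atoms be $1,\dots,N$, with robustness values $y_1,\dots,y_N$.

The robustness degree interprets $\wedge,G$ as minima and $\vee,F$ as maxima. By distributivity and absorption, it has a unique expression

$$p(y)=\min_{C\in\mathcal C}\ \max_{i\in C}y_i$$

in which the sets $C\in\mathcal C$ are nonempty and none contains another. These sets are the *clauses*, and the *width* $w$ is the largest size of a clause.

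A set $P$ of atoms is *sufficient* if it meets every clause. Equivalently, the truth of its atoms implies the formula. For every sufficient $P$ and every clause $C$,

$$\min_{i\in P}y_i\le p(y)\le\max_{i\in C}y_i. \tag{1}$$

The function $p$ is 1-Lipschitz in the maximum norm, and adding a constant to all $y_i$ adds that constant to $p(y)$.

### 2.2 Ellipsoids, Nets and Cuttings

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, and $E^{(t)}$ for the dilate of an ellipsoid $E$ by the factor $t$ about its center. We use three published results, whose constants depend only on $d$.

- **John's theorem** [13]. Every convex body $W$ contains an ellipsoid $E$ with $W\subseteq E^{(d)}$.
- **Nets** [14]. For $0<\mu\le1/2$, every ellipsoid $E$ contains a set of $O(\mu^{-1}\log\mu^{-1})$ points that meets every ellipsoid $E'\subseteq E$ of volume at least $\mu\operatorname{vol}E$. We call such a set a $\mu$-net.
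- **Cuttings** [15, 16]. Given finitely many weighted hyperplanes and $m\ge1$, a cube can be divided into $O(m^d)$ simplices so that the hyperplanes meeting the interior of any one simplex carry at most $1/m$ of the total weight. We call this a $1/m$-cutting.

## 3 Problem Formulation

In this section, we specify the systems and the learning problems. We then define the masking dimension and prove its key property.

### 3.1 Cyber-Physical Systems

The set of initial states is $X=[0,1]^d$. A system determines functions $g_1,\dots,g_N$, where $g_i(x)$ is the robustness of atom $i$ on the trace starting from $x$. Put

$$r(x)=p(g_1(x),\dots,g_N(x)),\qquad r^*=\min_X r.$$

We assume $|g_i|\le1$ and $|\nabla g_i|\le1$, so $r$ is 1-Lipschitz. We consider two classes.

- *Linear systems* have affine $g_i$. For this class, set $q=0$.
- *$s$-smooth systems*, for $1<s\le2$, satisfy $|g_i(x')-g_i(x)-\nabla g_i(x)\cdot(x'-x)|\le|x'-x|^s$. For this class, set $q=1/s$.

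Each class contains all tuples $(g_i)$ with these properties. This is the situation when each predicate reads its own output channel and occurs with one sign. If some atoms are tied to each other, our upper bounds remain valid.

### 3.2 Problem Statement

A learner knows the formula and the class. It chooses states $x_1,x_2,\dots$ sequentially, possibly at random. It observes $r(x_t)$, either exactly or with independent $\mathcal N(0,\sigma^2)$ noise for a fixed $\sigma>0$. It must succeed with probability at least $2/3$ on every system in the class.

**Problem 1 (Falsification).** Find $\hat x\in X$ with $r(\hat x)\le r^*+\epsilon$.

**Problem 2 (Threshold Mining).** Find $b\in\mathbb R$ with $0<r^*-b\le\epsilon$.

Problem 2 is a one-parameter case of the mining problem in [1]. Moving the thresholds so that each $g_i$ becomes $g_i-b$ gives a valid requirement with margin at most $\epsilon$.

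Under noise we also consider the regret $R_T=\sum_{t\le T}(r(x_t)-r^*)$. Constants in $O,\Omega,\Theta$ depend only on $d,s,\sigma$. A tilde also hides logarithmic factors and dependence on $N$.

### 3.3 The Masking Dimension

Consider a partition of a clause $C$ into $m$ nonempty blocks. Its *dimension* is $|C|-m$. We call the partition *masked* if every sufficient subset of $C$ contains a whole block.

**Definition.** The *masking dimension* $\kappa$ of a formula is the largest dimension of a masked partition of any of its clauses.

The partition into singletons is masked, so $0\le\kappa\le w-1$. Splitting a block keeps a partition masked, so every dimension from $0$ to $\kappa$ occurs. Throughout, we put

$$k=\min(\kappa,d),\qquad \alpha(j)=\min(j,d)+q\,\bigl(d-\min(j,d)\bigr).$$

The first lemma uses a decomposition of positive spanning sets similar to Reay's [17].

**Lemma 1.** *There is a constant $K=K(d)$ with the following property. Let $C$ be a clause and $\kappa<n\le d$. Let $(v_i)_{i\in C}$ be vectors in the unit ball of $\mathbb R^n$ whose convex hull contains the ball of radius $1/d$ about $0$. Then there are a sufficient set $P\subseteq C$ and a vector $u$ with $|u|\le K$ such that $v_i\cdot u\ge2$ for all $i\in P$.*

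*Proof.* Call a set *block-free* if it contains no block of a given partition. We claim that a finite family which positively spans an $n$-dimensional space has a partition of dimension $n$ whose block-free subsets are linearly independent.

For $n=0$, use singletons. For $n\ge1$, the nonzero members are linearly dependent, so we can choose a minimal dependent set $B$ among them. Its span $V$ has dimension $|B|-1\ge1$. The other members positively span the quotient by $V$. Partition them by induction, and add the block $B$. The dimensions add up to $n$. If $P$ is block-free, then $P\cap B$ is independent in $V$ and $P\setminus B$ is independent modulo $V$. This proves the claim.

For each block-free $P$, choose $u_P$ with $v_i\cdot u_P=3$ on $P$. The same partition and the same vectors $u_P$ give $v_i\cdot u_P\ge2$ for all nearby families.

Now consider the families of at most $2n(n+1)$ vectors in the unit ball whose convex hull contains the points $\pm e_1/d,\dots,\pm e_n/d$. They span positively, and those of each size form a compact set. A finite subcover therefore gives a common bound $K(d)$ on the vectors $u_P$.

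By Carathéodory's theorem, $(v_i)_{i\in C}$ has a subfamily of this kind. Extend its partition to $C$ by singletons. The result has dimension $n>\kappa$, so it is not masked. Hence some sufficient $P\subseteq C$ is block-free. This $P$ lies in the subfamily, and we take $u=u_P$. ∎

**Lemma 2.** *Let $f_1,\dots,f_N$ be affine functions on $\mathbb R^d$ with gradients of norm at most $\Lambda$, and let $h=p(f_1,\dots,f_N)$. Suppose that $h(0)\le-2a$, where $0<a\le\Lambda$. Then $|h|\ge a$ on some ellipsoid in $\mathbb B$ of volume at least $c(d)\,(a/\Lambda)^k\operatorname{vol}\mathbb B$, with $c(d)>0$.*

*Proof.* Set

$$\delta=\frac a\Lambda,\qquad c_1=\frac1{(d+1)(K+1)},\qquad c_0=\frac{c_1}{2d+3}.$$

Choose a clause $C$ with $f_i(0)\le-2a$ for all $i\in C$, and let

$$W=\{x\in\mathbb B: f_i(x)\le-a\text{ for all }i\in C\}.$$

Then $\delta\mathbb B\subseteq W$, and $h\le-a$ on $W$ by (1). By John's theorem, in suitable orthonormal coordinates,

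$$z+D\mathbb B\subseteq W\subseteq z+dD\mathbb B,\qquad D=\operatorname{diag}(\lambda_1,\dots,\lambda_d),$$

where $\delta/d\le\lambda_1\le\dots\le\lambda_d\le1$. If $k=d$ or $\lambda_{k+1}\ge c_0$, the ellipsoid $z+D\mathbb B$ is large enough. We may therefore assume that $n=\kappa+1\le d$ and $\lambda_n<c_0$.

Since $0\in W$, we have $z/d\in D\mathbb B$, and so $z'=(1+1/d)z\in W$. The point $z$ is a convex combination of $z'$ and $0$, with weight $1/(d+1)$ on $0$. Hence

$$|z|\le1-\frac1{d+1},\qquad a_i:=-a-f_i(z)\ge\frac a{d+1}\quad(i\in C).$$

For $i\in C$, define $v_i\in\mathbb R^d$ by

$$f_i(z+Du)=-a+a_i(v_i\cdot u-1).$$

The inclusion $z+D\mathbb B\subseteq W$ gives $|v_i|\le1$.

Let $u$ be a unit vector supported on the first $n$ coordinates, and let $d<t\le d+1$. The point $z+tDu$ is outside $W$. It is inside $\mathbb B$, because $t\lambda_n\le1/(d+1)$. Thus $v_i\cdot u>1/t$ for some $i\in C$, and letting $t$ decrease to $d$ gives $\max_iv_i\cdot u\ge1/d$.

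Lemma 1 therefore applies to the projections of the $v_i$ on the first $n$ coordinates. It gives a sufficient $P\subseteq C$ and a vector $u_0$ supported on those coordinates, with $|u_0|\le K$ and $v_i\cdot u_0\ge2$ on $P$.

Now take $t=c_1/\lambda_n\ge2d+3$. For $u\in\mathbb B$ and $i\in P$,

$$f_i\bigl(z+tD(u_0+u)\bigr)\ge-a+a_i(t-1)\ge a.$$

By (1), $h\ge a$ on the ellipsoid with center $z+tDu_0$ and semi-axes $t\lambda_j$. Shorten these semi-axes to $t\min(\lambda_j,\lambda_n)$. The resulting ellipsoid lies within distance $t\lambda_n(K+1)=1/(d+1)$ of $z$, and hence in $\mathbb B$. Its volume relative to $\mathbb B$ is

$$\prod_{j=1}^d c_1\min(\lambda_j/\lambda_n,1)\ge c_1^d(\delta/d)^k.\qquad∎$$

## 4 Active Learning Algorithm

In this section, we turn Lemma 2 into an algorithm, prove that its exponents are optimal, and compare it with passive testing.

### 4.1 The Cut-and-Test Algorithm

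Lemma 2 shows that a region on which the robustness looks flat at a few points hides no deep violation. The algorithm finds such regions by guessing simplices on which the robustness is nearly affine. It covers each simplex with Dikin ellipsoids, on which every positive affine function is nearly constant.

**Lemma 3.** *Let $\Delta\subseteq X$ be a $d$-simplex and $0<\delta\le1/2$. There are $O(\log^d(1/\delta))$ ellipsoids $E$ with $E^{(200)}\subseteq\Delta$ such that every point of $\Delta$ is within $\delta$ of some $E^{(1/2)}$.*

*Proof.* Let $\xi_0,\dots,\xi_d$ be barycentric coordinates. Moving a point a fraction $\delta/\sqrt d$ of the way to the centroid displaces it by at most $\delta$, and makes every coordinate at least $\delta/((d+1)\sqrt d)$.

Classify the points with such coordinates by the integers $\lfloor\log\xi_j/\log(1+c)\rfloor$, where $c=1/(400\sqrt{d+1})$. One coordinate is always at least $1/(d+1)$, so there are $O(\log^d(1/\delta))$ classes. For a representative $z$ of each class, take

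$$E=\Bigl\{x:\sum_j\bigl(\xi_j(x)/\xi_j(z)-1\bigr)^2\le200^{-2}\Bigr\}.$$

The class lies in $E^{(1/2)}$, and all barycentric coordinates are nonnegative on $E^{(200)}$. ∎

Fix $\gamma=1/100$. The algorithm runs in phases. Each phase starts with a scale $\eta$ and a number $b$ satisfying

$$\eta\le r^*-b\le4\eta. \tag{2}$$

A *probe* at $x$ returns a number $A(x)>0$ with

$$\Bigl|\log\frac{A(x)}{r(x)-b}\Bigr|\le\gamma. \tag{3}$$

Without noise, a probe is one simulation. A phase uses the following objects.

- **Cubes.** Divide $X$ into cubes of side $\rho=\Theta(\eta^q)$. For linear systems, $\rho=1$. Otherwise $1/\rho$ is the least integer with $(\sqrt d\rho)^s\le\gamma\eta/4$. In both cases $\eta/\rho=O(1)$.
- **Hyperplanes.** Consider the affine functions with gradient norm at most $1$ that are bounded by $1+\sqrt d$ on $X$. Choose a subset $\mathcal A$ of size $O(\eta^{-d-1})$ that approximates each of them within $\gamma\eta/4$ on $X$. Let $\mathcal H$ consist of the hyperplanes $\{f=f'\}$, for $f,f'\in\mathcal A$ with different gradients.
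- **Test.** Given a simplex, take the ellipsoids of Lemma 3 with $\delta=\gamma\eta/2$. In each ellipsoid, probe the center $z$ and every point $x$ of a $\mu$-net. Here $\mu=c_2(\eta/\rho)^k\le1/2$, for a sufficiently small constant $c_2>0$. The simplex *passes* if $|\log(A(x)/A(z))|\le5\gamma$ in all cases.

**Algorithm 1 (Cut-and-Test).**

1. Set $\eta=1$ and $b=-2$.
2. For each cube, give every hyperplane in $\mathcal H$ weight $1$, and repeat the following until all simplices pass.
   - Form a $1/(2N^2)$-cutting of the cube and test its simplices.
   - If some simplex fails, choose one that does, and double the weight of every hyperplane meeting its interior.
3. Let $A^*$ be the least probe value at an ellipsoid center in the final cuttings, and let $\hat x$ be that center.
4. Replace $b$ by $b+\frac34A^*-\frac\eta2$, and then replace $\eta$ by $\eta/2$.
5. If $4\eta\le\epsilon$, return $\hat x$ and $b$. Otherwise go to step 2.

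### 4.2 Simulation and Regret Bounds

Fix a phase satisfying (2), and a cube. Approximating tangent planes by members of $\mathcal A$, choose $f_i\in\mathcal A$ with $|f_i-g_i|\le\gamma\eta/2$ on the cube. These functions are used only in the analysis. Put $H=p(f_1,\dots,f_N)-b$. Since $r-b\ge\eta$, on the cube we have $H>0$ and

$$\Bigl|\log\frac H{r-b}\Bigr|\le\gamma,\qquad\Bigl|\log\frac AH\Bigr|\le2\gamma. \tag{4}$$

**Lemma 4.** *The phase ends after $O\bigl(N^{2d+2}\eta^{-\alpha(\kappa)}\log^{d+2}(2/\eta)\bigr)$ probes.*

*Proof.* Call a hyperplane of $\mathcal H$ *true* if it has the form $\{f_i=f_j\}$. There are at most $N^2$ true hyperplanes.

Suppose that none meets the interior of a simplex $\Delta$. Then the order of the $f_i$ is fixed there, so $H$ is affine on $\Delta$. For each ellipsoid $E$ of the test, with center $z$, positivity on $E^{(200)}$ gives $|H(x)/H(z)-1|\le\gamma/2$ on $E$. Hence $|\log(H(x)/H(z))|\le\gamma$, and $\Delta$ passes by (4).

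Each doubling step therefore doubles the weight of a true hyperplane. It multiplies the total weight by at most $1+1/(2N^2)$. After $J$ such steps,

$$2^{J/N^2}\le|\mathcal H|\,e^{J/(2N^2)},$$

so $J\le6N^2\log|\mathcal H|$.

Write $\ell=\log(2/\eta)$. There are $\rho^{-d}$ cubes, $O(N^2\ell)$ cuttings per cube, and $O(N^{2d})$ simplices per cutting. Each simplex has $O(\ell^d)$ ellipsoids, and each ellipsoid takes $O((\rho/\eta)^k\ell)$ probes. Multiplying these counts gives the bound. ∎

**Lemma 5.** *After step 4, the new values of $b$ and $\eta$ satisfy $\eta\le r^*-b\le r(\hat x)-b\le4\eta$.*

*Proof.* In this proof, $b$ and $\eta$ denote the old values. Let $E$ be an ellipsoid of a passing simplex, with center $z$, and put $a=H(z)/10\ge\eta/20$. By the test and (4), every net point $x$ satisfies $|\log(H(x)/H(z))|\le9\gamma$. Therefore $|H(x)-H(z)|<a$ on the net.

Suppose that $H(x_0)\le H(z)-2a$ for some $x_0\in E^{(1/2)}$. The translate of $E^{(1/2)}$ centered at $x_0$ lies in $E$. Parametrize it affinely by $\mathbb B$, and apply Lemma 2 to the functions $f_i-b-H(z)$, with $\Lambda=\max(a,\sqrt d\rho)$. Since $a/\Lambda=\Omega(\eta/\rho)$, we obtain an ellipsoid in $E$ of relative volume $\Omega((\eta/\rho)^k)$ on which $|H-H(z)|\ge a$. For small enough $c_2$ it contains a net point, which is a contradiction. Hence $H>0.8H(z)$ on $E^{(1/2)}$.

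A minimizer of $r$ is within $\gamma\eta/2$ of a point $x_0$ in some such $E^{(1/2)}$. By the Lipschitz bound and (4),

$$r^*-b\ge e^{-\gamma}(r(x_0)-b)\ge e^{-2\gamma}H(x_0)\ge0.8e^{-4\gamma}A(z)\ge\tfrac34A^*.$$

In particular $A^*\le16\eta/3$. Also $r(\hat x)-b\le1.02A^*$ by (3). With $b'=b+\frac34A^*-\frac\eta2$, we conclude that

$$\tfrac\eta2\le r^*-b'\le r(\hat x)-b'\le0.27A^*+\tfrac\eta2\le2\eta.\qquad∎$$

The next lemma supplies the hard systems.

**Lemma 6.** *Fix a partition of a clause $C$ of dimension $j\le d$, with $\alpha(j)>0$. For small $\epsilon$, there are $M=\Omega(\epsilon^{-\alpha(j)})$ systems in the class and disjoint sets $U_1,\dots,U_M\subseteq X$ such that system $l$ has $r^*=-2\epsilon$ and $r\ge0$ outside $U_l$. If the partition is masked, these systems also have $r\le0$ everywhere.*

*Proof.* Distribute the first $j$ coordinates among the blocks, giving $|B|-1$ of them to block $B$. Assign to the atoms of $B$ these coordinates and the negative of their sum, all divided by $2d$. A singleton block receives the zero form. This defines linear forms $\ell_i$, $i\in C$, which sum to zero on each block. Consequently

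$$\max_{i\in C}\ell_i(u)\ge0,\qquad \max_{i\in C}\ell_i(u)\ge\frac{|u_t|}{2d^2}\quad(t\le j).$$

For $z\in X$, put

$$g_i(x)=\ell_i(x-z)-2\epsilon\,\psi\Bigl(\frac{x-z}{R}\Bigr)\quad(i\in C),\qquad g_i=0\quad(i\notin C).$$

For linear systems, take $\psi\equiv1$ and $R=1$. For $s$-smooth systems, fix a smooth $\psi$ with values in $[0,1]$, support in $(-1,1)^d$ and $\psi(0)=1$, and let $R$ be a large constant times $\epsilon^{1/s}$. The Taylor remainder of $g_i$ is then $O(\epsilon R^{-s}|x'-x|^s)$. So the system belongs to the class when $\epsilon$ is small.

Every other clause contains an atom outside $C$, which gives

$$\min\Bigl(0,\max_{i\in C}g_i\Bigr)\le r\le\max_{i\in C}g_i.$$

Thus $r^*=r(z)=-2\epsilon$. Moreover, $r(x)<0$ forces $|x_t-z_t|<4d^2\epsilon$ for $t\le j$. In the smooth case it also forces $|x_t-z_t|<R$ for $t>j$. Varying $z$ gives $\Omega(\epsilon^{-j-q(d-j)})$ disjoint boxes of this form.

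Finally, the set $\{i:g_i(x)>0\}$ is a block-free subset of $C$. If the partition is masked, this set is not sufficient. It then misses a clause, and $r(x)\le0$. ∎

We can now state the main result.

**Theorem 1.** *Fix a formula and one of the classes of Section 3.1, and let $\alpha=\alpha(\kappa)$.*

1. *Without noise, each of Problems 1 and 2 takes $\tilde\Theta(\epsilon^{-\alpha})$ simulations.*
2. *With noise, each takes $\tilde\Theta(\epsilon^{-\alpha-2})$ simulations.*
3. *With noise, the minimax expected regret is $\tilde\Theta\bigl(T^{(\alpha+1)/(\alpha+2)}\bigr)$.*

*The upper bounds are polynomial in $N$. The lower bounds have no logarithmic loss and do not depend on $N$.*

*Proof. Upper bounds.* Condition (2) holds initially because $|r^*|\le1$. By Lemma 5 it is preserved, and the output solves both problems. There are $O(\log(1/\epsilon))$ phases, all with $\eta>\epsilon/4$. Lemma 4 now gives the upper bound in part 1.

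Under noise, fix a budget $T\ge3$ and put $\zeta_n=\sigma\sqrt{8\log T/n}$. With probability at least $1-2/T^2$, for every $n$, every run of $n$ consecutive noise terms among the first $T$ has mean at most $\zeta_n$ in absolute value. Assume this event.

To probe $x$, simulate it until the sample mean $\bar y_n$ satisfies $\zeta_n\le\frac\gamma2(\bar y_n-b)$, and return $\bar y_n-b$. Then (3) holds. Put $\Gamma=r(x)-b\in[\eta,6]$. The probe stops at the latest when $\zeta_n\le\gamma\Gamma/3$. It therefore uses $O(\Gamma^{-2}\log T)$ simulations, each with regret at most $\Gamma$. So one probe costs $O(\eta^{-2}\log T)$ simulations and $O(\eta^{-1}\log T)$ regret.

A budget of $\tilde O(\epsilon^{-\alpha-2})$ thus suffices for part 2. For part 3, take $\epsilon=T^{-1/(\alpha+2)}$ and spend any remaining rounds at $\hat x$. The expected regret is $\tilde O(\epsilon^{-\alpha-1})+T\epsilon+O(1)$.

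*Lower bounds.* We use the standard change-of-measure argument. Suppose first that $\alpha>0$, and apply Lemma 6 to a masked partition of dimension $k$. System $l$ then has $r=0$ outside $U_l$ and $|r|\le2\epsilon$ inside. Let system $0$ have all $g_i=0$.

Consider a learner using at most $n$ simulations, of which $n_l$ fall in $U_l$. Let $\mathbb P_l$ be the law of its run on system $l$. Since the $U_l$ are disjoint, some $l\ge1$ has $\mathbb E_0n_l\le3n/M$ and, for Problem 1, also $\mathbb P_0(\hat x\in U_l)\le3/M$.

Without noise, the runs on systems $0$ and $l$ agree until $U_l$ is visited. Their total variation distance is therefore at most $3n/M$. With noise, $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_l)\le2\epsilon^2\sigma^{-2}\mathbb E_0n_l$, and Pinsker's inequality applies. For a small constant $c$, the distance is thus at most $1/10$ when $n\le cM$ without noise, or when $n\le cM\epsilon^{-2}$ with noise.

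In this range both problems are unsolvable. Problem 1 requires $\hat x\in U_l$ on system $l$, which has probability at most $3/M+1/10<2/3$. Problem 2 requires $b\ge-\epsilon$ on system $0$ and $b<-2\epsilon$ on system $l$, which needs distance at least $1/3$.

For regret, take $n=T$ and let $\epsilon$ be a small constant times $T^{-1/(\alpha+2)}$. Then $\mathbb E_ln_l\le3T/M+T/10\le T/2$, so $\mathbb E_lR_T\ge\epsilon T$.

If $\alpha=0$, compare the system in which every atom equals $4\epsilon$ times the first coordinate with its negative. The two systems have disjoint sets of correct answers, for either problem. One noisy observation contributes divergence at most $32\epsilon^2/\sigma^2$, and the two regrets at any state sum to $4\epsilon$. The same argument gives the bounds $1$, $\Omega(\epsilon^{-2})$ and $\Omega(\sqrt T)$. ∎

**Remark 1.** With a Gaussian kernel, the Gaussian process analysis in [1] suggests regret $\tilde O(\sqrt T)$. By Theorem 1, this rate is attainable uniformly over one of our classes only when the systems are linear and $\kappa=0$.

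**Remark 2.** The lower bounds concern learners that observe only the robustness degree, as the falsifiers compared in [1] do. A learner that observes every atom without noise can interpolate them from $O(\epsilon^{-qd})$ simulations.

### 4.3 Passive Testing and Smoother Systems

A falsifier is *passive* if it selects all its states before observing anything, possibly at random, and returns one of them. Grid search and random testing are passive.

**Theorem 2.** *Without noise, passive falsification takes $\Theta(\epsilon^{-\alpha(w-1)})$ simulations. Active learning therefore improves the exponent if and only if $\kappa<\min(d,w-1)$. Otherwise it gains at most a constant factor.*

*Proof.* Put $j=\min(d,w-1)$. Divide $X$ into cubes of side $\rho=\Theta(\epsilon^q)$ on which each $g_i$ is within $\epsilon/4$ of an affine function $f_i$. Simulate an $\epsilon/2$-dense subset of all $j$-dimensional faces of these cubes. This takes $O(\rho^{-d}(\rho/\epsilon)^j)=O(\epsilon^{-\alpha(w-1)})$ states.

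Let a cube $Q$ contain a minimizer $x^*$, and let the clause $C$ satisfy $\max_{i\in C}g_i(x^*)=r^*$. Consider the linear program that minimizes $t$ subject to $x\in Q$ and $t\ge f_i(x)$ for $i\in C$. An optimal vertex $(x,t)$ has $d+1$ independent active constraints, of which at most $w$ come from $C$. So $x$ lies on a $j$-dimensional face of $Q$. Since $r(x)\le t+\epsilon/4\le r^*+\epsilon/2$, some simulated state solves Problem 1.

The lower bound is trivial if $\alpha(j)=0$. Otherwise apply Lemma 6 to any partition of dimension $j$ of a largest clause. The chosen states must meet each $U_l$ with probability at least $2/3$, so at least $2M/3$ states are needed.

The last two assertions follow from Theorem 1, since $\alpha$ is strictly increasing on $\{0,\dots,d\}$. ∎

Call a block $B_0$ of a partition of $C$ *spare* if every sufficient subset of $C$ contains a block other than $B_0$.

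**Theorem 3.** *Suppose that $\kappa\ge d$, or that some masked partition of dimension $\kappa$ has a spare block. Then Theorem 1 holds with $\alpha=(d+k)/2$ for the $2$-smooth systems whose atoms are polynomials of degree at most two. It hence holds for every class between these and all $2$-smooth systems.*

*Proof.* The upper bounds are those for $s=2$. If $\kappa\ge d$, linear systems give the lower bounds. Otherwise use the forms $\ell_i$ of Lemma 6 for the given partition, and set

$$g_i(x)=\ell_i(x-z)-2\epsilon+\mathbf 1_{\{i\in B_0\}}\frac{|x-z|^2}{4d}\quad(i\in C),\qquad g_i=0\quad(i\notin C).$$

The set of positive atoms contains no block other than possibly $B_0$. It is thus not sufficient, and $r\le0$. As before, $r^*=-2\epsilon$, and $r(x)<0$ forces $|x_t-z_t|<4d^2\epsilon$ for $t\le k$. Some form in $B_0$ is nonnegative at $x-z$, so $r(x)<0$ also forces $|x-z|^2<8d\epsilon$.

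This gives $\Omega(\epsilon^{-k-(d-k)/2})$ systems with the properties in Lemma 6, and the proof of Theorem 1 applies. ∎

**Remark 3.** Suppose $\kappa\ge1$, and take a masked partition of dimension $\kappa$. Splitting one atom off a block of size at least two makes the rest of that block spare. The same construction then shows that, for any such formula, smoothness beyond $s=2$ lowers the exponent by at most $1/2$.

## 5 Case Studies

We first compute $\kappa$ for some families of formulas, and then treat the three templates of [1].

### 5.1 Voting, Invariance and Read-Once Requirements

**Voting.** Consider "at least $m$ of $N$ atoms hold", whose robustness is the $m$-th largest atom. The clauses are the sets of size $N-m+1$, and the sufficient sets are those of size at least $m$. The largest block-free set of a partition has size equal to its dimension. Hence

$$\kappa=\min(m-1,\,N-m).$$

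For example, minimizing the median of $2j+1$ unknown affine functions takes $\tilde\Theta(\epsilon^{-\min(j,d)})$ evaluations.

**Invariance.** Let $\varphi=G_{[0,L)}\varphi'$, where $\varphi'$ reads only times in $[0,\tau)$ and $L\ge2\tau$. Each clause $C$ of $\varphi$ comes from one time shift of $\varphi'$. Some other shift reads a disjoint window, and each clause of that shift contains a clause of $\varphi$. So no subset of $C$ is sufficient. The one-block partition is then masked, its block is spare, and $\kappa=w-1$.

By Theorem 2, *passive testing is optimal up to a constant factor for every such requirement*. For the bounded response requirement $G_{[0,L)}(a\Rightarrow F_{[0,\tau)}a')$, with independent predicates $a,a'$, we get $\kappa=\tau$. Once $\tau\ge d$, even linear systems require $\Theta(\epsilon^{-d})$ simulations.

**Read-once formulas.** Suppose that each atom occurs once and that there are at least two clauses. Write

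$$\varphi=a_1\vee\dots\vee a_n\vee\varphi_1\vee\dots\vee\varphi_m,$$

where the $a_i$ are atoms, each $\varphi_j$ is a conjunction of at least two formulas, $n\ge0$ and $m\ge1$.

A clause $C$ consists of all the $a_i$, together with a clause of one conjunct of each $\varphi_j$. Choosing different conjuncts gives a clause that meets $C$ only in the $a_i$. Thus a subset of $C$ is sufficient exactly when it contains some $a_i$. In a masked partition the $a_i$ must be singleton blocks, and the other atoms can form one spare block. Therefore

$$\kappa=w-n-1.$$

**Formulas with $\kappa=0$.** These are exactly the formulas equivalent to a disjunction of atoms and at most one conjunction of atoms. For such a formula, $\kappa=0$ follows from the read-once case, or directly from the definition if there is one clause.

Conversely, suppose that a clause has two atoms, neither of which lies in all clauses. Taking this pair as a block, with singletons elsewhere, gives a masked partition of dimension one. So if $\kappa=0$, each clause has at most one atom outside the common intersection of the clauses, which is the stated form.

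### 5.2 The Automatic Transmission Templates

We evaluate the templates over the classes of Section 3.1. The results are worst-case statements about the templates, and are not measurements on the Simulink model. Let $d\ge2$, and let the unindexed operators range over $L\ge\max(d,4)$ time steps.

1. The template $\varphi_{sp\_rpm}=G((speed<\pi_1)\wedge(RPM<\pi_2))$ is a conjunction of atoms. It has $w=1$ and $\kappa=0$.

2. The template $\varphi_{rpm100}$ is equivalent to $G_{[0,\tau]}(speed\le100)\vee F(RPM\ge\pi)$. Its width is $L+1$, but it has exactly the form found above for $\kappa=0$.

3. The template $\varphi_{stay}$ tests a discrete gear, which is outside our model. We consider a real-valued version: if a switching signal $y$ is negative at time $t$ and nonnegative at $t+1$, it stays nonnegative through $t+\tau$, where $\tau\ge2$. The clauses have robustness $\max(y_t,-y_{t+1},y_{t+j})$ for $2\le j\le\tau$, so $w=3$.

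   These atoms are tied to each other, but the lower bound still holds. Let $y_0,-y_1,y_2$ be the three functions of Lemma 6 for one block, and let $y_t=0$ for $t\ge3$. Every other clause contains a zero atom, and the clauses at $t=3$ vanish identically. So $r=\min(0,\max(y_0,-y_1,y_2))$, as the proof of Theorem 1 requires.

| Template | Linear, passive | Linear, active | 2-smooth, passive | 2-smooth, active |
|---|---|---|---|---|
| $\varphi_{sp\_rpm}$ | $0$ | $0$ | $d/2$ | $d/2$ |
| $\varphi_{rpm100}$ | $d$ | $0$ | $d$ | $d/2$ |
| real-valued $\varphi_{stay}$ | $2$ | $2$ | $d/2+1$ | $d/2+1$ |

*Table 1. The exponent of $1/\epsilon$ in the optimal number of noise-free simulations.*

Only the second template gains more than a constant factor from active learning. Its gain is quadratic for 2-smooth systems, and for linear systems the cost falls from $\epsilon^{-d}$ to a polylogarithm.

## 6 Conclusions and Future Work

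We showed that one integer, the masking dimension, determines the worst-case exponents of robustness-guided falsification, threshold mining and regret for linear and $s$-smooth systems. Comparing it with the clause width decides whether active learning beats passive testing.

Three matters remain open. For smoothness $s>2$, we have the exact exponent only under the hypothesis of Theorem 3, which covers long invariance requirements and read-once formulas with at least two clauses. For formulas with tied atoms, our upper bounds hold but need not be sharp. Finally, Algorithm 1 has large constants and a factor $N^{2d+2}$. A practical algorithm, or a theory for dense time, will need further ideas.
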